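# The Price of Determinism in Multi-Block Strongly Convex Min-Min Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a function of $n$ blocks of variables that is jointly smooth and strongly convex, with condition number $\kappa_i\ge2$ in block $i$. For two blocks, the deterministic method of Kovalev, Gasnikov and Malinovsky evaluates the $i$-th partial gradient $\mathcal O(\sqrt{\kappa_i}\log\frac1\epsilon)$ times. Randomized coordinate methods achieve this in expectation for every $n$. We prove that deterministic methods cannot. Suppose that the condition numbers occupy $D$ dyadic scales, $\epsilon$ is below a universal constant, and the dimensions are large. Then a deterministic method making at most $\Gamma\sqrt{\kappa_i}\log\frac1\epsilon$ calls to each block must have $\Gamma=\Omega(\sqrt D)$, even on quadratics, and $D$ can equal $n$. More generally, for arbitrary per-block budgets we determine the best deterministic rate on quadratics, up to universal constants in the prefactor and the exponent. The same rate is optimal for non-quadratic functions if one call may contain several points.

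## 1 INTRODUCTION

Classical complexity theory charges one unit for a full gradient [Nemirovski and Yudin, 1983]. When different parts of the gradient have different prices, one would like to evaluate each part only as often as its own conditioning requires. Gradient sliding does this for sums [Lan, 2016]. The Block Accelerated Method (BAM) of Kovalev et al. [2025] does it for the *min-min* problem

$$\min_{x_1\in\mathbb R^{d_1},\dots,x_n\in\mathbb R^{d_n}} f(x_1,\dots,x_n)\tag{1}$$

with $n=2$. Randomized methods with the same counts were already available, so the distinguishing feature of BAM is that it is deterministic. Its authors list more blocks as a direction for future work.

We show that their guarantee does not extend to many blocks with a constant independent of $n$, and we identify the loss.

### 1.1 PROBLEM SETUP AND OVERVIEW OF MAIN RESULT

We use the $n$-block form of the assumptions of Kovalev et al. [2025].

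**Assumption 1.1.** For all $x,x'$,
$$f(x')\le f(x)+\langle\nabla f(x),x'-x\rangle+\sum_i\tfrac{L_i}2\|x_i'-x_i\|^2.$$

**Assumption 1.2.** For all $x,x'$,
$$f(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle+\sum_i\tfrac{\mu_i}2\|x_i'-x_i\|^2.$$

Throughout, $\mu_i>0$ and $\kappa_i=L_i/\mu_i\ge2$. After rescaling and translating the blocks, we may take $\mu_i=1$, $L_i=\kappa_i$ and the starting point $x^0=0$. An output $\hat x$ has *accuracy* $\epsilon$ if $f(\hat x)-f^*\le\epsilon(f(x^0)-f^*)$.

An *ordinary call* to block $i$ returns $f(x)$ and $\nabla_if(x)$ at one point $x$. A *batched call* returns them at up to $P$ points submitted together, where $P$ is any fixed number. A deterministic method chooses its blocks, points and output as arbitrary functions of the earlier answers. It has *budgets* $N_1,\dots,N_n\ge1$ if it never calls block $i$ more than $N_i$ times.

Group the blocks by budget, $\mathcal B_j=\{i:2^j\le N_i<2^{j+1}\}$, and put

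$$\Sigma=\sum_{j:\,\mathcal B_j\ne\varnothing}\ \max_{i\in\mathcal B_j}\frac{\kappa_i}{N_i^2}.\tag{2}$$

Our main result (Theorem 2.4 and Corollary 3.2) concerns sufficiently large dimensions. Up to a universal factor, the best accuracy that a deterministic method can guarantee with these budgets is

$$\boxed{\exp\big(-\Theta(1/\sqrt\Sigma)\big).}$$

The lower bound uses quadratics and allows batched calls. The upper bound uses ordinary calls on quadratics and batched calls on other functions.

Treating the blocks separately gives a lower bound with $\max_i\kappa_i/N_i^2$ in place of $\Sigma$. The new point is that blocks called at different rates add their difficulties. For example, when $\kappa_i=4^i$, the smallest common factor by which the budgets $\sqrt{\kappa_i}\log\frac1\epsilon$ must be multiplied on quadratics is $\Theta(\sqrt n)$.

### 1.2 RELATED WORKS

The closest work is that of Kovalev et al. [2025]. For $n=2$, with the better-conditioned block in the outer loop, BAM needs

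$$\mathcal O\big(\sqrt{\kappa_i}\log\tfrac1\epsilon\big)\ \text{evaluations of }\nabla_if.\tag{3}$$

This matches the single-block lower bound [Nemirovski and Yudin, 1983, Nesterov, 2018]. Nguyen et al. [2026] study separate budgets for the partial gradients in multiblock saddle-point problems.

Accelerated coordinate descent samples block $i$ with probability proportional to $\sqrt{\kappa_i}$. It reaches expected accuracy $\epsilon$ in $\mathcal O(\sum_j\sqrt{\kappa_j}\log\frac1\epsilon)$ steps, each with one ordinary call [Allen-Zhu et al., 2016, Nesterov and Stich, 2017, Hannah et al., 2019]. Thus (3) holds in expectation for every $n$, with a universal constant.

Other gaps between deterministic and randomized methods are known. Woodworth and Srebro [2016] prove one for finite sums. Sun and Ye [2021] prove one for cyclic coordinate descent, using functions whose joint smoothness constant far exceeds the coordinate constants. Assumption 1.1 rules out the latter mechanism: when all $\kappa_i$ are equal, Nesterov's method attains (3) for every $n$. Our gap comes from the timing of the calls.

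The lower bound starts from the classical resisting oracle and Nesterov's tridiagonal chain. To this chain we attach unbalanced Haar functions [Girardi and Sweldens, 1997]. Their primitives are the tent functions of hierarchical finite element bases [Yserentant, 1986]. The upper bound combines the negative momentum of Katyusha [Allen-Zhu, 2017] with optimistic gradient steps [Rakhlin and Sridharan, 2013, Wang and Abernethy, 2018].

## 2 MAIN CONSTRUCTION

We put a chain in a frequently called block, and each call reveals at most one further link. A slower block receives variables coupled to stretches of the chain that lie *between two consecutive calls to that block*. By the time such a variable is revealed, the method has already passed its stretch, so it learns nothing about the links ahead.

These variables nevertheless stiffen the chain. The contribution of one block vanishes at its call times, but tents at many separated scales have a nearly constant average. With $D$ equally weighted scales, the chain becomes about $D$ times stiffer, and its minimizer decays about $\sqrt D$ times more slowly.

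**Parameters.** Call a block *large* if $\kappa_i\ge2^{56}$. For the construction, suppose that (2), computed from the large blocks alone, is at least $\Sigma/2$. The other case is elementary and is treated in the proof of Theorem 2.4.

From each $\mathcal B_j$ containing a large block, take the large block of greatest weight $\lambda_i=\kappa_i/N_i^2$. Keep the residue class of $j$ modulo 5 with the greatest total weight $\Lambda$, so that $\Lambda\ge\Sigma/10$. List the kept blocks by decreasing budget. Consecutive budgets differ by a factor of at least 16.

Let $\xi_i$ be the running sum of the weights in this list, divided by $\Lambda$, and put $\delta=2^{-15}$. Find the last block with $\lambda_i>\delta\Lambda\xi_i$; the first block qualifies. Discard the blocks before it, without changing $\Lambda$ or $\xi$. Number the remaining blocks $s=0,\dots,S$ and call them *levels*. Then

$$\xi_S=1,\qquad\lambda_0>\delta\Lambda\xi_0,\qquad \xi_s-\xi_{s-1}=\lambda_s/\Lambda\le\delta\xi_s\quad(s\ge1).\tag{4}$$

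With $A_{-1}=0$, define

$$U=\frac{N_0}{\xi_0},\qquad \ell_s=\frac{U\xi_s}{N_s},\qquad A_s=\xi_s^3,\qquad\sigma_s=A_s-A_{s-1},$$
$$K=\frac{\delta U^2\Lambda}{16},\qquad k_s=\frac{K\sigma_s}{\ell_s^2},\qquad M=2^{-13}\sqrt K.$$

Here $\ell_s$ is the length scale of level $s$, and $\sigma_s$ is its share of the total stiffness $K$. Note that $\sum_s\sigma_s=1$, $\ell_0=1$ and $\ell_s\ge16\ell_{s-1}$.

**Intervals and columns.** The oracle runs a clock $t=1,\dots,T$ and builds a matrix with rows $0,\dots,T$. Let $e_t$ be the coordinate vectors. The intervals of level 0 are the singletons $\{t\}$, and $\{t\}$ has the column $\sqrt{k_0}(e_{t-1}-e_t)$.

For $s\ge1$, let $t_s$ be the last time level $s$ was *closed*, initially 0. To close level $s$ at time $t$, after closing the lower levels, partition the rows $(t_s,t]$ as follows and then set $t_s=t$.

- If $t-t_s<\ell_s$, they form one *short* interval, which has no column.
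- Otherwise, split them into *long* intervals $I$ with $\ell_s\le|I|\le3\ell_s$, each a union of intervals of level $s-1$. To do so, group greedily and join the remainder to the last group.

Cut each long interval into consecutive parts $I^-,I^+$ of length at least $|I|/3$, at a boundary of level $s-1$. This is possible because $3\ell_{s-1}<|I|/3$. The column of $I$ is $\sqrt{k_s}\,\psi_I$, where

$$\psi_I=\sqrt{\frac{|I^-||I^+|}{|I|}}\left(\frac{\mathbf 1_{I^-}}{|I^-|}-\frac{\mathbf 1_{I^+}}{|I^+|}\right).$$

Intervals of level 0 also count as long. We write $b_I$ for the column of a long interval $I$.

**The function.** When $b_I$ is created, choose a unit vector $v_I$ in the block of its level. Take it orthogonal to all earlier such vectors and to all points submitted so far, including the output once it is known. This is possible in large dimensions. Set $Bx=\sum_I\langle v_I,x\rangle b_I$ and

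$$f(x)=\tfrac12\|x\|^2+\tfrac12\sum_{t=1}^{T-1}(Bx)_t^2-(Bx)_0.\tag{5}$$

**The clock.** A method could cluster its calls so that some rows lie in short intervals at most levels. To prevent this, the oracle extends the chain before answering. Level $s\ge1$ is *young* at time $t$ if $t-t_s<\ell_s$, before any closing at that time. Time $t$ is *safe* if

$$\sum_{s\text{ young}}\sigma_s/A_s\le1/4.$$

---
**Algorithm 1** Resisting oracle

Set $u=0$. For $t=1,2,\dots$:

1. Create the column $\sqrt{k_0}(e_{t-1}-e_t)$.
2. If $t$ is safe and $t-u\ge M$, close levels $1,\dots,S$, declare $(u,t]$ a *segment*, and set $u=t$.
3. Otherwise, if $t$ is safe and a call to level $s$ is waiting, close levels $1,\dots,s$ and answer it.

---

Answers are computed from (5) using the existing columns. Calls to blocks that are not levels are answered immediately. The method submits its next call, or its output, as soon as it receives an answer.

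Let $t^*$ be the time at which the output is submitted. The oracle then completes the current segment and $2^{14}$ more, and stops. The stopping time is $T$.

**Lemma 2.1.** *The function (5) satisfies Assumptions 1.1 and 1.2 and agrees with every answer. Moreover, $M\ge26\ell_S$, and for $s\ge1$,*
$$\sigma_s\le3\xi_s^2(\xi_s-\xi_{s-1})\le3\delta A_s.\tag{6}$$

**Lemma 2.2.** *Every segment has length between $M$ and $2M$. For every row $t\ge1$, the levels $s$ at which $t$ lies in a short interval satisfy $\sum_s\sigma_s/A_s\le1/4$. If level $s$ is called $\nu_s$ times, then*
$$t^*\le2\sum_{s\ge0}\nu_s+24U\sum_{s\ge1}\frac{\xi_s-\xi_{s-1}}{N_s}\Big(1+\sum_{r\ge s}\nu_r\Big).\tag{7}$$
*In particular, $t^*\le76U$ if $\nu_s\le N_s$ for all $s$.*

The core lemma says that the chain has stiffness of order $K$, whatever the timing of the calls.

**Lemma 2.3.** *Let $J=(u,u']$ be a union of consecutive segments. For every $p\in\mathbb R^{T+1}$,*
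$$\frac K{144}\,\frac{(p_u-p_{u'})^2}{|J|}\le\sum_{I\subseteq J}\langle b_I,p\rangle^2\le2K\sum_{t\in J}(p_{t-1}-p_t)^2,$$
*where $I$ ranges over the long intervals of all levels.*

These lemmas give the main theorem.

**Theorem 2.4.** *There are universal constants $c,C>0$ with the following property. Fix $n$, condition numbers $\kappa_i\ge2$, budgets $N_i\ge1$ and a batch size $P$, and let the dimensions be sufficiently large. For every deterministic method with these budgets, there is a quadratic $f$ satisfying Assumptions 1.1 and 1.2 on which its output obeys*
$$f(\hat x)-f^*\ \ge\ \sum_i\tfrac{\mu_i}2\|\hat x_i-x_i^*\|^2\ \ge\ c\,e^{-C/\sqrt\Sigma}\,\big(f(x^0)-f^*\big)>0.$$

## 3 MATCHING ALGORITHM

Merge the blocks of each nonempty $\mathcal B_j$ into one group. Write $\bar\kappa_j=\max_{i\in\mathcal B_j}\kappa_i$, and let the subscript $(j)$ denote the components in this group.

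Each group works with its own period $\tau_j$. It keeps an anchor $\tilde w^{j}$ in the full space, equal to the average iterate over its previous period.

---
**Algorithm 2** Multirate accelerated method (one epoch)

**Parameters:** powers of two $m_j$, and $H=\max_jm_j$, $\tau_j=H/m_j$, $h=4/H$, $\beta_j=\bar\kappa_j\tau_jh^2$.

**Input:** $x^0$. Set $z=x^0$ and $\tilde w^j=x^0$ for all $j$.

For $t=1,\dots,H$:

1. For each $j$ such that $\tau_j$ divides $t-1$:
   - if $t>1$, set $\tilde w^j=\frac1{\tau_j}\sum_{t'=t-\tau_j}^{t-1}w^{t'}$ and subtract $h\sum_{t'=t-\tau_j}^{t-1}\nabla_{(j)}f(w^{t'})$ from $z_{(j)}$;
   - set $y_{(j)}=z_{(j)}-h\tau_j\nabla_{(j)}f(\tilde w^j)$.
2. Set $w^t=\big(hy+\sum_j\beta_j\tilde w^j\big)\big/\big(h+\sum_j\beta_j\big)$.

**Output:** $\bar w=\frac1H\sum_tw^t$.

---

An epoch makes $m_j$ batched calls to each block of group $j$. If $f$ is quadratic, the sum of gradients in step 1 equals $\tau_j\nabla_{(j)}f(\tilde w^j)$, so $m_j$ ordinary calls suffice.

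**Theorem 3.1.** *Let Assumptions 1.1 and 1.2 hold, and let $\sum_j\bar\kappa_j/m_j^2\le1/16$. Then, for any input $x^0$,*
$$f(\bar w)-f^*\le\tfrac12\big(f(x^0)-f^*\big).$$

**Corollary 3.2.** *Under Assumptions 1.1 and 1.2, for any budgets, restarting Algorithm 2 gives accuracy $2^{\,1-1/(16\sqrt\Sigma)}$. It uses ordinary calls if $f$ is quadratic and batched calls otherwise.*

## 4 TOTAL COMPLEXITY

We now return to guarantees of the form (3). In this section, $\epsilon$ is below a universal constant and the dimensions are sufficiently large. Let $D$ be the number of distinct values of $\lfloor\log_4\kappa_i\rfloor$.

**Corollary 4.1.** *Suppose that a deterministic method with budgets $\lceil\Gamma\sqrt{\kappa_i}\log\frac1\epsilon\rceil$, where $\Gamma\ge1$, attains accuracy $\epsilon$ on all quadratics satisfying Assumptions 1.1 and 1.2. Then*
$$\Gamma=\Omega(\sqrt D).$$
*Conversely, $\Gamma=\mathcal O(\sqrt D)$ suffices on quadratics. With batched calls, it suffices for all functions satisfying the two assumptions.*

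The gap remains when the method may distribute one total budget among the blocks adaptively.

**Corollary 4.2.** *Let $\kappa_i=4^i$ for $i=1,\dots,n$, and let a call to block $i$ cost $2^{-i}$. On quadratics satisfying Assumptions 1.1 and 1.2, the optimal worst-case cost of reaching accuracy $\epsilon$ deterministically is*
$$\Theta\big(n^{3/2}\log\tfrac1\epsilon\big).$$
*A randomized method reaches this accuracy with probability at least $0.8$ at cost $\mathcal O(n\log\frac1\epsilon)$.*

## 5 DISCUSSION

BAM shows that determinism costs only a constant factor for two blocks. With many blocks, the factor is at least of order $\sqrt D$. It can therefore be as large as $\sqrt{\min\{n,\log\max_i\kappa_i\}}$, up to a constant. We have not optimized the constants, and those in the lower bound are large.

One case remains open. For non-quadratic functions with ordinary calls, Theorem 2.4 applies, but we do not know whether it is attained. A stronger lower bound there would have to exploit the restriction to one point per call, since Corollary 3.2 matches our bound without that restriction.

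## A PROOFS

*Proof of Lemma 2.1.* Inequality (6) follows from (4) and $a^3-b^3\le3a^2(a-b)$ for $a\ge b\ge0$. Since $\Lambda\ge\kappa_S/N_S^2$ and $\ell_S=U/N_S$,
$$M=2^{-22.5}U\sqrt\Lambda\ge2^{5.5}\ell_S\ge26\ell_S.$$
By (4) and (6),
$$k_0=\frac{\delta\Lambda\xi_0N_0^2}{16}\le\frac{\kappa_0}{16},\qquad k_s\le\frac{3\delta\kappa_s}{16}\le\frac{\kappa_s}{16}\quad(s\ge1).$$

The vectors $\psi_I$ are orthonormal. Indeed, intervals of the same level are disjoint, each $\psi_I$ has unit norm and zero sum, and it is constant on every interval of a lower level. The columns of level 0 form a matrix of squared norm at most $4k_0$. Writing $x_s$ for the block of level $s$, we get
$$\|Bx\|^2\le8k_0\|x_0\|^2+2\sum_{s\ge1}k_s\|x_s\|^2\le\sum_s\frac{\kappa_s}2\|x_s\|^2.$$
Since $1+\kappa_s/2\le\kappa_s$, Assumption 1.1 holds. Assumption 1.2 is immediate.

Define $p(x)=(1,-(Bx)_1,\dots,-(Bx)_{T-1},0)$. Then
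$$\nabla f(x)=x-\sum_I\langle b_I,p(x)\rangle v_I.\tag{8}$$
Let $x$ be submitted at time $t'$. All later vectors $v_I$ are orthogonal to $x$. Thus $f(x)$ and $p(x)$ are already determined, and $p(x)$ vanishes after row $t'$.

A call to level $s$ is answered at some time $t>t'$. Every column of that level created afterwards is supported on rows $t,t+1,\dots$, so it contributes nothing to (8). For a block $i$ that is not a level, $\nabla_if(x)=x_i$. Hence all answers are correct. □

*Proof of Lemma 2.2.* Once $t-u\ge M$, no level is closed until the segment ends. No level is young $\lceil\ell_S\rceil$ steps after the last closing. The segment therefore has length at most $M+\lceil\ell_S\rceil\le2M$.

Fix a row $t$, and let $t'$ be the first safe time with $t'\ge t$. Suppose that $t$ lies in a short interval $(t_s,t'']$ of level $s$. Closings occur only at safe times, so $t_s<t'\le t''<t_s+\ell_s$. Thus level $s$ is young at $t'$. The second claim follows because $t'$ is safe.

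Every safe time up to $t^*$ either answers a call or ends a segment. There are at most $\sum_s\nu_s+t^*/M$ such times.

Counting time 0, level $s$ is closed at most $1+\sum_{r\ge s}\nu_r+t^*/M$ times up to $t^*$. Each closing makes it young for fewer than $\ell_s$ steps. At an unsafe time, $4\sum_{s\text{ young}}\sigma_s/A_s>1$. Summing over time gives
$$t^*\le\sum_s\nu_s+\frac{t^*}M+4\sum_{s\ge1}\frac{\sigma_s\ell_s}{A_s}\Big(1+\sum_{r\ge s}\nu_r+\frac{t^*}M\Big).$$

By (6), $\sigma_s\ell_s/A_s\le3U(\xi_s-\xi_{s-1})/N_s$, and these bounds sum to at most $3\ell_S$. The coefficient of $t^*$ on the right is therefore at most $13\ell_S/M\le1/2$. This proves (7).

If $\nu_s\le N_s$ for all $s$, then $\sum_{r\ge s}\nu_r\le2N_s$. Since $N_0\le U$, we obtain $t^*\le4U+72U$. □

*Proof of Lemma 2.3.* Put $\phi_t=p_{t-1}-p_t$ for $t\in J$. Norms below are Euclidean norms on $J$, or on $I$ when so marked.

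Let $a_s$ be obtained by averaging $\phi$ over each interval of level $s$, and let $g_s=a_{s-1}-a_s$. The partitions are nested, so $a_0=\phi$ and
$$\sum_{s>j}\|g_s\|^2\le\|a_j\|^2.\tag{9}$$

**Step 1: columns as weighted averages.** For a long interval $I$ of level $s\ge1$ and $t\in I$, define the tent function
$$\omega_t=\sum_{t'<t}\left(\frac{\mathbf 1_{I^-}}{|I^-|}-\frac{\mathbf 1_{I^+}}{|I^+|}\right)_{t'}.$$
It satisfies $0\le\omega_t\le1$, $|\omega_{t+1}-\omega_t|\le3/|I|$ and $\sum_{t\in I}\omega_t=|I|/2$. Put $\hat a_I=\frac2{|I|}\sum_{t\in I}\omega_t\phi_t$. Summation by parts gives
$$\langle b_I,p\rangle^2=\tfrac14k_s|I^-||I^+||I|\,\hat a_I^2.$$
Since $\frac29|I|^2\le|I^-||I^+|\le\frac14|I|^2$ and $\ell_s\le|I|\le3\ell_s$,
$$\tfrac1{18}K\sigma_s|I|\hat a_I^2\le\langle b_I,p\rangle^2\le K\sigma_s|I|\hat a_I^2.\tag{10}$$
This also holds at level 0, with $\hat a_{\{t\}}=\phi_t$.

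Cauchy–Schwarz gives $|I|\hat a_I^2\le2\|\phi\|_I^2$. Together with $\sum_s\sigma_s=1$, this proves the upper bound. For the lower bound, define
$$E=\sum_s\sigma_s\sum_{\substack{I\subseteq J\text{ long}\\ \text{of level }s}}|I|\hat a_I^2,\qquad X=\max_sA_s\|a_s\|^2.$$
We have $X\ge\|a_S\|^2\ge(p_u-p_{u'})^2/|J|$. By (10), it suffices to prove $X\le8E$.

**Step 2: weighted and plain averages.** Let $I$ be long of level $s$, and let $1\le j\le s$. On each interval of level $j$ inside $I$, the vector $g_j$ has zero sum, and $\omega$ oscillates by at most $9\ell_j/\ell_s\le9\cdot16^{j-s}$. Subtract the midpoint of the range of $\omega$ on each such interval. Since $\phi-a_s=\sum_{j\le s}g_j$, we obtain
$$\sqrt{|I|}\,\big|\hat a_I-a_s(I)\big|\le9\sum_{j=1}^s16^{j-s}\|g_j\|_I,$$
where $a_s(I)$ is the value of $a_s$ on $I$.

Let $\Delta_s=\sum_I|I|(\hat a_I-a_s(I))^2$, summed over the long intervals of level $s$ in $J$. Then $\Delta_0=0$, and Cauchy–Schwarz gives
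$$\Delta_s\le90\sum_{j=1}^s16^{j-s}\|g_j\|^2.\tag{11}$$

**Step 3: a partition of unity.** Let $r$ attain the maximum in $X$, and let $q$ be the least index with $A_q>A_r/4$. Let $\chi_s$ be the indicator of the union of the long intervals of level $s$.

The levels $q,\dots,r$ have total weight $\sum_{s=q}^r\sigma_s\ge3A_r/4$. By Lemma 2.2, at any row those among them with $\chi_s=0$ have weight at most $A_r/4$. Thus $\sum_{s=q}^r\sigma_s\chi_s\ge A_r/2$ at every row. For $s=r,r-1,\dots,q$, define pointwise
$$\theta_s=\min\Big\{\sigma_s\chi_s,\ \frac{A_r}2-\sum_{s'=s+1}^r\theta_{s'}\Big\}.$$
These functions are nonnegative and sum to $A_r/2$. Both $\theta_s$ and $a_r$ are constant on the intervals of level $s$. Hence
$$\frac X2=\sum_{s=q}^r\langle\theta_sa_r,\phi\rangle=\sum_{s=q}^r\langle\theta_sa_r,a_s\rangle\le\Big(\frac X2\Big)^{1/2}\Big(\sum_{s=q}^r\sigma_s\|\chi_sa_s\|^2\Big)^{1/2}.$$
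Using (6) and $\Delta_0=0$, we conclude that
$$\frac X2\le\sum_{s=q}^r\sigma_s\|\chi_sa_s\|^2\le2E+6\delta A_r\sum_{s=q}^r\Delta_s.\tag{12}$$

**Step 4: absorbing the error.** Put $j_k=\max\{q-k-1,0\}$. By (6), $A_{s-1}\ge A_s/2$ for $s\ge1$, so $A_{j_k}\ge2^{-k-3}A_r$. Inequalities (11) and (9) give
$$\sum_{s=q}^r\Delta_s\le90\sum_{k\ge0}16^{-k}\|a_{j_k}\|^2\le90\sum_{k\ge0}16^{-k}2^{k+3}\frac X{A_r}\le830\,\frac X{A_r}.$$
Since $4980\,\delta<1/4$, inequality (12) yields $X\le8E$. □

*Proof of Theorem 2.4.* The first inequality is Assumption 1.2. For the second, run Algorithm 1 and let $p=p(x^*)$. By (8),
$$x^*=\sum_I\langle b_I,p\rangle v_I.$$
Applying $B$ gives $p_t+\sum_I\langle b_I,p\rangle(b_I)_t=0$ for $0<t<T$. Thus $p$ minimizes
$$\mathcal E(p)=\sum_{t=1}^{T-1}p_t^2+\sum_I\langle b_I,p\rangle^2\quad\text{subject to }p_0=1,\ p_T=0.$$
Expanding the quadratic $f$ at $x^*$ shows that $2(f(0)-f^*)=\mathcal E(p)$.

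Let $0=u_0<u_1<\cdots$ be the segment ends, and let $u_R$ be the first one after $t^*$. By Lemma 2.2,
$$R\le1+t^*/M=1+\mathcal O(1/\sqrt\Sigma),\qquad2\sqrt K\le T-u_R\le4\sqrt K.$$

Fix $j\le R$. Let $\mathcal E_j$ consist of the terms of $\mathcal E$ with $t>u_j$ or $I\subseteq(u_j,T]$. The other terms involve only rows up to $u_j$, so $p$ minimizes $\mathcal E_j$ given $p_{u_j}$ and $p_T=0$.

Compare $p$ with the vector that moves linearly from $p_{u_j}$ to zero over $\lceil\sqrt K\rceil$ rows and then stays zero. The upper bound in Lemma 2.3 gives
$$\mathcal E_j(p)\le\Big(\lceil\sqrt K\rceil+\frac{2K}{\lceil\sqrt K\rceil}\Big)p_{u_j}^2\le4\sqrt K\,p_{u_j}^2.$$
In particular, $\mathcal E(p)\le4\sqrt K$. The lower bound in Lemma 2.3, applied to $(u_j,u_{j+1}]$, now gives
$$(p_{u_j}-p_{u_{j+1}})^2\le\frac{288M}K\cdot4\sqrt K\,p_{u_j}^2\le\tfrac14p_{u_j}^2.$$
Therefore $p_{u_R}\ge2^{-R}$.

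The vectors $v_I$ with $I\subseteq(u_R,T]$ are orthogonal to $\hat x$. Applying Lemma 2.3 once more,
$$\|\hat x-x^*\|^2\ge\sum_{I\subseteq(u_R,T]}\langle b_I,p\rangle^2\ge\frac{\sqrt K}{576}\,4^{-R}\ge\frac{4^{-R}}{2304}\,\mathcal E(p).$$
The middle inequality also shows that $\mathcal E(p)>0$. This proves the theorem when the large blocks contribute at least $\Sigma/2$.

In the remaining case, let $N=\min_iN_i$. Summing a geometric series over the groups gives $\Sigma\le2^{60}/N^2$. Use (5) with $T=N+1$ and only the columns $(e_{t-1}-e_t)/2$, all placed in a block with budget $N$. Answer the $t$-th call to this block after creating column $t$, and create the remaining columns after the output.

Here $\|B\|\le1$, so both assumptions hold, and the answers are correct as in Lemma 2.1. The minimizer $p$ is nonnegative because $\mathcal E(|p|)\le\mathcal E(p)$. It satisfies $6p_t=p_{t-1}+p_{t+1}$, so $p_N\ge6^{-N}$. Since $\mathcal E(p)\le\mathcal E(e_0)=1/4$, the last column gives
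$$\|\hat x-x^*\|^2\ge p_N^2/4\ge36^{-N}\mathcal E(p)>0.$$
The bound $N\le2^{30}/\sqrt\Sigma$ completes the proof. □

*Proof of Theorem 3.1.* For any $w$, the convex function $f-\langle\nabla f(w),\cdot\rangle$ is minimized at $w$. Taking a gradient step on it from a point $v$ in group $j$, with step size $1/\bar\kappa_j$, shows that
$$\langle\nabla f(w),v-w\rangle\le f(v)-f(w)-\frac1{2\bar\kappa_j}\|\nabla_{(j)}f(v)-\nabla_{(j)}f(w)\|^2.$$

Write $g^t=\nabla f(w^t)$, and let $y^t$ and $\tilde w^{j,t}$ be the values used to form $w^t$. Step 2 gives $h(w^t-y^t)=\sum_j\beta_j(\tilde w^{j,t}-w^t)$. By convexity,
$$\begin{aligned}h(f(w^t)-f^*)\le{}&h\langle g^t,y^t-x^*\rangle+\sum_j\beta_j\big(f(\tilde w^{j,t})-f(w^t)\big)\\&-\sum_j\frac{h^2\tau_j}2\|g^t_{(j)}-\nabla_{(j)}f(\tilde w^{j,t})\|^2.\end{aligned}\tag{13}$$

Consider one period of group $j$, and omit the subscript $(j)$. Let $\eta=h\tau_j$, let $\bar g$ be the average of $g^t$ over the period, and let $\hat g$ be the gradient at the anchor. Then $y=z-\eta\hat g$. With $z^+=z-\eta\bar g$,
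$$\eta\langle\bar g,y-x^*\rangle\le\tfrac12\|z-x^*\|^2-\tfrac12\|z^+-x^*\|^2+\tfrac{\eta^2}2\|\bar g-\hat g\|^2.$$
By Jensen's inequality, the last term is at most $\frac{h^2\tau_j}2\sum_t\|g^t-\hat g\|^2$, summed over the period. The negative terms in (13) cancel it.

Jensen's inequality also bounds the value of $f$ at each anchor after the first by its average over the preceding period. Hence
$$\sum_{t=1}^H\big(f(\tilde w^{j,t})-f(w^t)\big)\le\tau_j\big(f(x^0)-f^*\big).$$
Finally, $hH=4$ and $\sum_j\beta_j\tau_j=16\sum_j\bar\kappa_j/m_j^2\le1$. Summing (13) and using Assumption 1.2 gives
$$4\big(f(\bar w)-f^*\big)\le\tfrac12\|x^0-x^*\|^2+f(x^0)-f^*\le2\big(f(x^0)-f^*\big).\qquad\square$$

*Proof of Corollary 3.2.* If $8\sqrt\Sigma>1$, return $x^0$. Otherwise, let $R$ be the largest power of two with $R\le1/(8\sqrt\Sigma)$, and put $m_j=2^j/R$. Then
$$\sum_j\bar\kappa_j/m_j^2\le4\Sigma R^2\le1/16.$$
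This also forces $m_j\ge4$, so each $m_j$ is an integer power of two. Running $R$ epochs makes $2^j\le N_i$ calls to each block $i\in\mathcal B_j$. The resulting accuracy is $2^{-R}$, and $R>1/(16\sqrt\Sigma)$. □

*Proof of Corollary 4.1.* For these budgets, every ratio $\kappa_i/N_i^2$ is within a factor of 4 of $(\Gamma\log\frac1\epsilon)^{-2}$. Each $\mathcal B_j$ meets at most three classes of $\lfloor\log_4\kappa_i\rfloor$, and conversely. Therefore
$$\Sigma=\Theta\big(D/(\Gamma\log\tfrac1\epsilon)^2\big).$$
For $\epsilon\le c^2$, Theorem 2.4 requires $1/\sqrt\Sigma\ge\log(1/\epsilon)/(2C)$, which is the lower bound. Corollary 3.2 gives the upper bound. □

*Proof of Corollary 4.2.* The deterministic upper bound is Corollary 4.1 with $D=n$.

For the randomized bound, run accelerated coordinate descent (Section 1.2) to expected accuracy $\epsilon/10$. Its expected cost is $\mathcal O(n\log\frac1\epsilon)$. Stop it if the cost would exceed ten times its expectation. Two applications of Markov's inequality give success probability at least $0.8$.

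For the lower bound, let $W$ be the least positive integer such that the worst-case cost is at most $nW$. Put $N_i=2^iW$, so that $\Sigma=n/W^2$. We claim that
$$\epsilon\ge c\,e^{-\mathcal O(W/\sqrt n)}.\tag{14}$$
If $n<56$, this follows from Theorem 2.4 with budgets $56N_i$.

If $n\ge56$, at least half of the blocks are large. Run the construction of Section 2 with the parameters $N_i$. The restriction $\nu_s\le N_s$ was used only to deduce $t^*=\mathcal O(U)$ from (7), so it suffices to recover that estimate.

The chosen residue class contains $n'\ge n/10$ blocks, all of equal weight. By (4), $\xi_s-\xi_{s-1}=1/n'$ and $\xi_0<1/(\delta n')$. The cost bound gives $\sum_s\nu_s/N_s\le10n'$. Consequently,
$$\sum_s\nu_s\le10n'N_0\le\frac{10U}\delta,\qquad\sum_{s\ge1}\frac{1+\sum_{r\ge s}\nu_r}{n'N_s}\le1+\frac2{n'}\sum_r\frac{\nu_r}{N_r}\le21.$$
Thus (7) gives $t^*=\mathcal O(U)$, and the proof of Theorem 2.4 yields (14).

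For small $\epsilon$, inequality (14) forces $W=\Omega(\sqrt n\log\frac1\epsilon)$ and $W\ge2$. The cost then exceeds $n(W-1)\ge nW/2$. □
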